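\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{S}}
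\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\ox}{\overline{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\operatorname{proj}_{\cH}}
\newcommand{\tsum}{{\textstyle\sum}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Accelerated SGD with Adaptive Preconditioning:\\
A Short Proof without Logarithms or Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kovalev2025sgd} proved that stochastic gradient descent (SGD) with AdaGrad-type preconditioning and Nesterov momentum converges at the accelerated rate under matrix H\"older smoothness. The bound has a logarithmic factor, and the smoothness and noise operators must commute with the preconditioners. We give a short, self-contained proof of this theorem, for the same algorithm with the same parameters. The idea is to apply the usual AdaGrad trace inequality a second time, to differences of consecutive gradients. This replaces the whole part of the original argument that deals with the operator logarithm. It also gives a stronger theorem: the logarithmic factor becomes an absolute constant, and commutativity is not needed. The non-accelerated theorem of the same paper follows in a few more lines.
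\end{abstract}

\section{Introduction}

Gradient methods that build a preconditioner from past gradients, such as AdaGrad \citep{duchi2011adaptive,mcmahan2010adaptive} and Shampoo \citep{gupta2018shampoo}, are usually run with momentum. Preconditioning and momentum each have a short convergence proof in the convex setting, but the known proofs for their combination are much more technical. The aim of this paper is to remove that extra difficulty. We study the problem
\begin{equation}\label{eq:main}
  \min_{x\in\cX} f(x)
\end{equation}
for a convex function $f\colon\cX\to\R$ that attains its minimum at a point $x^*$ of the finite-dimensional Euclidean space $\cX$.

\subsection{Adaptive Preconditioning and Acceleration}\label{sec:intro:acc}

The methods of interest take steps
\begin{equation}\label{eq:gd}
  x_{k+1}=x_k-\eta\mV_k^{-1}g_k,
\end{equation}
where $\eta>0$, $g_k$ is a stochastic gradient, and $\mV_k^2$ accumulates the outer products of $g_0,\ldots,g_k$ inside a fixed space of operators $\cH$ \citep{gupta2017unified}. \citet[Theorems~1 and~2]{kovalev2025sgd} analyzed these steps, without and with Nesterov momentum, when smoothness and noise are measured by operators $\mL,\mSigma\in\cH$.

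The accelerated theorem is the difficult one. Its original proof applies the descent inequality to each step, which leaves the sums
\begin{equation}\label{eq:hard}
  \tsum_{k=0}^K\sqn{\mV_k^{-1}g_k}_{\mL}
  \qquad\text{and}\qquad
  \tsum_{k=0}^K\sqn{\mV_k^{-1}g_k}_{\mSigma}.
\end{equation}
Five lemmas are devoted to them. One differentiates a weighted operator logarithm by polynomial approximation, and one shows that $\mL\cH\subset\cH$. Two more identify $\eta^2\mV_k^{-2}$ as the minimizer of a logarithmic potential and run a follow-the-leader argument with that potential. The last absorbs the resulting logarithm of the preconditioner. Both the commutativity assumption and the logarithmic factor are due to this treatment of \eqref{eq:hard}. This suggests the following question:
\begin{center}
  \textbf{Q1.} \emph{Are the tools of the non-accelerated analysis enough to prove the accelerated theorem?}
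\end{center}

\subsection{Contributions and Related Work}

We show that they are.
\begin{enumerate}[label=\bf(\roman*)]
  \item We prove the accelerated theorem without ever forming the sums \eqref{eq:hard}. Three standard estimates (Lemmas~\ref{lem:V}--\ref{lem:regret}), all proved here, give the non-accelerated theorem. Acceleration takes two more chains of inequalities (Lemmas~\ref{lem:momentum} and~\ref{lem:key}). The only operator functions that we use are the inverse and the square root.
  \item The resulting Theorem~\ref{thm:acc} has no logarithmic factor and no commutativity assumption. We are not aware of an earlier proof of such a bound for this algorithm.
\end{enumerate}

The following works are the closest to ours.

\medskip\noindent\textbf{Analyses with logarithmic factors.}
\citet{xie2025tale} obtained an accelerated rate for smooth functions and non-commuting preconditioners. They bound sums of the form \eqref{eq:hard} through a new inequality for operator logarithms, at the price of a further logarithmic dependence on the dimension. Logarithms also appear in the stochastic bounds for the related scalar and diagonal methods of \citet{levy2018online}, \citet{ene2021adaptive} and \citet{wang2026universal}. From this line of work we keep the device of taking $\eta$ large enough to leave a negative multiple of $\sum_k\sqn{g_k}_{\mV_k^{-1}}$ in the regret bound, as \citet{kovalev2025sgd} does.

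\medskip\noindent\textbf{Methods that accumulate gradient differences.}
Logarithms can be avoided by changing the algorithm so that its stepsize accumulates differences of gradients \citep{kavis2019unixgrad,joulani2020simpler,rodomanov2024universality}. \citet{kovalev2026optimal} did this for general preconditioners and obtained the rate of Theorem~\ref{thm:acc}, without commutativity, for a follow-the-regularized-leader method with two gradient calls per iteration. That method also handles constraints and needs no projections, but its analysis does not cover the steps \eqref{eq:gd}. We borrow from these papers the accumulator of differences, and the idea of paying for it with Bregman divergences. Our contribution is the observation that the algorithm need not compute this accumulator. It is dominated by the ordinary one, and so it can be introduced in the proof alone.

\medskip\noindent\textbf{Other borrowed ideas.}
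Applying cocoercivity at consecutive query points is familiar from the optimized gradient method \citep{drori2014performance,kim2016optimized}. Lemma~\ref{lem:momentum} is a variant of the online-to-batch conversions of \citet{cutkosky2019anytime}, \citet{joulani2020simpler} and \citet{yan2025optimistic}; in the last of these, too, a gradient difference enters through the analysis. The reduction of H\"older smoothness to inexact smoothness is due to \citet{devolder2014first} and \citet{nesterov2015universal}.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.}
We write $\Sym$, $\Sym_+$ and $\Sym_{++}$ for the self-adjoint, positive semi-definite and positive definite operators on $\cX$, and $\preceq$ for the L\"owner order. Operators carry the inner product $\ip{\mA}{\mC}=\tr(\mA\mC^*)$ and its norm. The operator $v\mapsto\ip{x}{v}x$ is denoted by $xx^*$, and $\sqn{x}_\mA=\ip{x}{\mA x}$. Sums without limits run over $k=0,\ldots,K$. Assumptions~\ref{ass:H}--\ref{ass:noise} below are Assumptions~1--3 of \citet{kovalev2025sgd}.

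\subsection{Preconditioning Framework}

Let $\cH\subset\Sym$ be a linear subspace, $\proj$ the orthogonal projection onto it, $\cH_+=\cH\cap\Sym_+$ and $\cH_{++}=\cH\cap\Sym_{++}$.

\begin{assumption}\label{ass:H}
  The map $\proj$ sends $\Sym_{++}$ into $\Sym_{++}$. Moreover, $\psi(\mA)\in\cH$ for every $\mA\in\cH$ and every $\psi\colon\R\to\R$, where $\psi$ acts on the eigenvalues of $\mA$.
\end{assumption}

By continuity, $\proj$ preserves the order $\preceq$. Also, $\cH_{++}$ contains $\mI$ and is closed under inverses and square roots. Suitable choices of $\cH$ give AdaGrad-Norm, AdaGrad, ASGO/One-sided Shampoo and DASGO \citep{an2025asgo,xie2025structured}. Distances are measured by $\rho(x)=\lambda_{\max}(\proj(xx^*))^{1/2}$. From the definition of the projection,
\begin{equation}\label{eq:rho}
  \sqn{x}_\mA=\ip{\mA}{\proj(xx^*)}\leq\rho(x)^2\tr\mA
  \qquad\text{for all }\mA\in\cH_+.
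\end{equation}

Fix $\delta>0$. To any sequence $z=(z_0,\ldots,z_K)$ in $\cX$ we associate
\begin{equation}\label{eq:V}
  \mV_k(z)=\big(\delta\mI+\tsum_{i=0}^k\proj(z_iz_i^*)\big)^{1/2}\in\cH_{++},
  \qquad
  T(z)=\tr\big(\mV_K(z)-\mV_{-1}(z)\big),
\end{equation}
where $\mV_{-1}(z)=\sqrt\delta\,\mI$. The steps \eqref{eq:gd} use $\mV_k=\mV_k(g)$.\footnote{\citet{kovalev2025sgd} also describes the preconditioner $\eta\mV_k^{-1}$ as the minimizer of $\ip{\mH}{\delta\mI+\sum_{i\le k}g_ig_i^*}+\eta^2\tr\mH^{-1}$ over $\cH_{++}$. The descriptions agree because this function equals $\sqn{\mH^{1/2}\mV_k-\eta\mH^{-1/2}}+2\eta\tr\mV_k$.}
The next lemma contains all the linear algebra that we need. The upper bound in part~(i) is the AdaGrad trace inequality \citep{duchi2011adaptive,gupta2017unified}.

\begin{lemma}\label{lem:V}
  Under Assumption~\ref{ass:H}, the following hold for every sequence $z$ and $0\le k\le K$:
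  \begin{enumerate}[label=\textnormal{(\roman*)}]
    \item $\mV_k(z)-\mV_{k-1}(z)\in\cH_+$, and $T(z)\leq\tsum\sqn{z_k}_{\mV_k(z)^{-1}}\leq2T(z)$;
    \item $cT(z)\leq\tfrac{c^2}{2}\tr\mA+\tfrac12\tsum\sqn{z_k}_{\mA^{-1}}$ for all $c>0$ and $\mA\in\cH_{++}$;
    \item $\sqn{\mV_k(z)^{-1}z_k}_\mA\leq\tr\mA$ for all $\mA\in\cH_+$.
  \end{enumerate}
\end{lemma}

\subsection{Smoothness and Noise}

\begin{assumption}\label{ass:f}
  There are $\nu\in[0,1]$ and $\mL\in\cH_{++}$ such that, for all $x,y\in\cX$ and every subgradient $\nabla f(y)\in\partial f(y)$,
  \[
    0\leq f(x)-f(y)-\ip{\nabla f(y)}{x-y}\leq\tfrac{1}{1+\nu}(\tr\mL)^{\frac{1-\nu}{2}}\norm{x-y}_\mL^{1+\nu}.
  \]
\end{assumption}

\begin{assumption}\label{ass:noise}
  Given $x\in\cX$ and a sample $\xi\sim\mathcal{D}$, the oracle returns $\nabla f(x;\xi)=\nabla f(x)+n(x;\xi)$ with $\nabla f(x)\in\partial f(x)$. For some $\mSigma\in\cH_{++}$ and all $x$, we have $\E[n(x;\xi)]=0$ and $\E[\sqn{n(x;\xi)}_{\mSigma^{-1}}]\leq\tr\mSigma$.
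\end{assumption}

We treat smoothness and noise together. For a number $t>0$, chosen at the end of each proof, put
\begin{equation}\label{eq:B}
  \mB=t^{\nu-1}\mL+t^{-1}\mSigma\in\cH_{++},
  \qquad
  \varepsilon(n)=\tfrac12t^{1+\nu}\tr\mL+\tfrac t2\sqn{n}_{\mSigma^{-1}}.
\end{equation}
Note that $t^2\tr\mB=t^{1+\nu}\tr\mL+t\tr\mSigma$. Smoothness is used only through the following inexact form of the cocoercivity inequality.

\begin{lemma}\label{lem:coco}
  Under Assumption~\ref{ass:f}, let $l$ be an affine function with $l\leq f$ on $\cX$. For all $y,n\in\cX$ and $\nabla f(y)\in\partial f(y)$,
  \[
    l(y)\leq f(y)-\tfrac12\sqn{\nabla f(y)-\nabla l+n}_{\mB^{-1}}+\varepsilon(n).
  \]
\end{lemma}

\section{Analysis without Momentum}\label{sec:alg}

\begin{algorithm}[t]
  \caption{Preconditioned SGD \citep[Algorithm~1]{kovalev2025sgd}}\label{alg}
  \begin{algorithmic}[1]
    \State \textbf{input:} $x_0\in\cX$, $K\geq1$
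    \For{$k=0,\ldots,K$}
      \State $g_k=\nabla f(x_k;\xi_k)$, with an independent sample $\xi_k\sim\mathcal{D}$
      \State $x_{k+1}=x_k-\eta\mV_k^{-1}g_k$, with $\mV_k=\mV_k(g)$ from \eqref{eq:V}
    \EndFor
    \State \textbf{output:} $\ox_K=\frac{1}{K+1}\sum_{k=0}^Kx_k$
  \end{algorithmic}
\end{algorithm}

As in the original theorems, we assume that a constant $\cR>0$ satisfies
\begin{equation}\label{eq:R}
  \max_{k=0,\ldots,K}\rho(x_k-x^*)\leq\cR\qquad\text{almost surely}.
\end{equation}
Appendix~\ref{sec:clip} explains how a projection enforces this. We begin with the usual regret bound, which does not depend on how the vectors $g_k$ are produced.

\begin{lemma}\label{lem:regret}
  Under Assumption~\ref{ass:H} and \eqref{eq:R}, the steps \eqref{eq:gd} almost surely satisfy
  \[
    \tsum\ip{g_k}{x_k-x^*}\leq\tfrac{\cR^2}{2\eta}\big(\sqrt\delta\dim\cX+T(g)\big)+\tfrac\eta2\tsum\sqn{g_k}_{\mV_k^{-1}}.
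  \]
\end{lemma}

Together with Lemmas~\ref{lem:V} and~\ref{lem:coco}, this gives Theorem~1 of \citet{kovalev2025sgd}, which is stated there with the constant $3$ in all three terms.

\begin{theorem}\label{thm:plain}
  Let Assumptions~\ref{ass:H}--\ref{ass:noise} and \eqref{eq:R} hold. Then Algorithm~\ref{alg} with $\eta=\cR$ satisfies
  \[
    \E[f(\ox_K)-f(x^*)]\leq
    \frac{2\cR^{1+\nu}\tr\mL}{(K+1)^{\frac{1+\nu}{2}}}
    +\frac{2\cR\tr\mSigma}{\sqrt{K+1}}
    +\frac{\sqrt\delta\cR\dim\cX}{2(K+1)}.
  \]
\end{theorem}

\section{Analysis with Momentum Acceleration}\label{sec:acc}

\subsection{The Accelerated Algorithm and its Convergence}

\begin{algorithm}[t]
  \caption{Accelerated preconditioned SGD \citep[Algorithm~2]{kovalev2025sgd}}\label{alg2}
  \begin{algorithmic}[1]
    \State \textbf{input:} $x_0=\ox_0\in\cX$, $K\geq1$
    \For{$k=0,\ldots,K$}
      \State $y_k=\alpha_kx_k+(1-\alpha_k)\ox_k$, with $\alpha_k=2/(k+2)$
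      \State $g_k=\alpha_k^{-1}\nabla f(y_k;\xi_k)$, with an independent sample $\xi_k\sim\mathcal{D}$
      \State $x_{k+1}=x_k-\eta\mV_k^{-1}g_k$, with $\mV_k=\mV_k(g)$ from \eqref{eq:V}
      \State $\ox_{k+1}=\alpha_kx_{k+1}+(1-\alpha_k)\ox_k$
    \EndFor
    \State \textbf{output:} $\ox_{K+1}$
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg2} is the accelerated method. Its original description defines $g_k$ as the stochastic gradient of $x\mapsto\alpha_k^{-2}f(\alpha_kx+(1-\alpha_k)\ox_k)$ at $x_k$, which we have written out.

We measure the progress of step $k$ with the gradient of step $k+1$. To this end, define
\begin{equation}\label{eq:q}
  q_k=\tfrac{k+1}{k+2}\,g_{k+1}\quad\text{for }k<K,
  \qquad
  q_K=\alpha_K^{-1}\nabla f(\ox_{K+1}),
\end{equation}
and
\begin{equation}\label{eq:S}
  \cS=\tsum\Big(\ip{g_k}{x_k-x^*}+\ip{q_k}{x_{k+1}-x_k}-\tfrac12\sqn{g_k-q_k}_{\mB^{-1}}\Big).
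\end{equation}
First, we bound the error by $\cS$. This is a telescoping sum of instances of Lemma~\ref{lem:coco}.

\begin{lemma}\label{lem:momentum}
  Under Assumptions~\ref{ass:H}--\ref{ass:noise}, Algorithm~\ref{alg2} satisfies
  \[
    \tfrac14(K+2)^2\,\E[f(\ox_{K+1})-f(x^*)]\leq\E[\cS]+\tfrac12(K+2)^3t^2\tr\mB.
  \]
\end{lemma}

Next, we bound $\cS$ along each trajectory. This is the new step. We feed the differences $e_k=\frac12(g_k-q_k)$ into \eqref{eq:V} and obtain operators $\mW_k=\mV_k(e)$. The vectors $e_0,\ldots,e_{k-1}$ are built from $g_0,\ldots,g_k$, which gives $\mW_{k-1}\preceq\mV_k$. We can therefore apply Young's inequality in the norm of $\mW_k$. This produces the sum in Lemma~\ref{lem:V}(i), whereas the norms of $\mL$ and $\mSigma$ would produce \eqref{eq:hard}.

\begin{lemma}\label{lem:key}
  Under Assumption~\ref{ass:H} and \eqref{eq:R}, Algorithm~\ref{alg2} with $\eta=2\cR$ almost surely satisfies
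  \[
    \cS\leq18\cR^2\tr\mB+\tfrac14\sqrt\delta\cR\dim\cX.
  \]
\end{lemma}

Combining the two lemmas and choosing $t$ gives the main result.

\begin{theorem}\label{thm:acc}
  Let Assumptions~\ref{ass:H}--\ref{ass:noise} and \eqref{eq:R} hold. Then Algorithm~\ref{alg2} with $\eta=2\cR$ satisfies
  \[
    \E[f(\ox_{K+1})-f(x^*)]\leq
    \frac{74\,\cR^{1+\nu}\tr\mL}{(K+2)^{\frac{1+3\nu}{2}}}
    +\frac{74\,\cR\tr\mSigma}{\sqrt{K+2}}
    +\frac{\sqrt\delta\cR\dim\cX}{(K+2)^2}.
  \]
\end{theorem}

\subsection{Comparison with the Original Theorem}

Theorem~2 of \citet{kovalev2025sgd} has the factor $4$ in the last term, and in place of $74$ it has a quantity
\[
  \cC_K=\mathcal{O}\Big(1+\ln K+\ln\tfrac{\cR^\nu\tr\mL}{\sqrt\delta}+\ln\tfrac{\tr\mSigma}{\sqrt\delta}\Big),
\]
whose logarithms are truncated from below in the proof, so that $\cC_K\geq32$. An absolute constant is an admissible value of $\cC_K$, so Theorem~\ref{thm:acc} implies that theorem. We have not optimized the constant.

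The original theorem also assumes that $\mL$ and $\mSigma$ commute with every element of $\cH$. For ASGO/One-sided Shampoo, $\cH$ consists of the left multiplications by symmetric matrices, and this assumption forces $\mL$ and $\mSigma$ to be multiples of the identity. Theorem~\ref{thm:acc} allows all $\mL,\mSigma\in\cH_{++}$.

\newpage
\appendix
\part*{Appendix}

All expectations below are finite. Indeed, Lemma~\ref{lem:V}(iii) with $\mA=\mI$ keeps the iterates in a deterministic bounded set, where $f$ and $\partial f$ are bounded, and the noise is square integrable.

\section{Proofs for Section~\ref{sec:pre}}

We recall why the square root is monotone:
\begin{equation}\label{eq:sqrt}
  \mU,\mV\in\Sym_{++}\ \text{ and }\ \mU^2\preceq\mV^2\quad\Longrightarrow\quad\mU\preceq\mV.
\end{equation}
If $(\mV-\mU)v=\mu v$ with $v\neq0$, then $0\leq\sqn{\mV v}-\sqn{\mU v}=\mu\ip{v}{(\mV+\mU)v}$, so $\mu\geq0$.

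\subsection{Proof of Lemma~\ref{lem:V}}

Write $\mV=\mV_k(z)$, $\mD=\mV-\mV_{k-1}(z)$ and $\mM=\proj(z_kz_k^*)=\mV^2-(\mV-\mD)^2$.

(i) By \eqref{eq:sqrt}, $0\preceq\mD\preceq\mV$. Thus $\mX=\mV^{-1/2}\mD\mV^{-1/2}$ has its eigenvalues in $[0,1]$, so $0\preceq\mX^2\preceq\mX$, that is, $0\preceq\mD\mV^{-1}\mD\preceq\mD$. Hence
\[
  \sqn{z_k}_{\mV^{-1}}=\ip{\mV^{-1}}{\mM}=2\tr\mD-\tr(\mD\mV^{-1}\mD)\in[\tr\mD,\,2\tr\mD],
\]
and we sum over $k$.

(ii) Let $\mS=\tsum\proj(z_kz_k^*)$. Applying $\sqrt{\delta+s}-\sqrt\delta\leq\sqrt s$ to its eigenvalues gives $T(z)\leq\tr\mS^{1/2}$. The claim follows from
\[
  0\leq\sqn{c\mA^{1/2}-\mA^{-1/2}\mS^{1/2}}=c^2\tr\mA-2c\tr\mS^{1/2}+\tsum\sqn{z_k}_{\mA^{-1}}.
\]

(iii) The operator $\mC=\mV^{-1}\mA\mV^{-1}=\lim_{s\downarrow0}\frac1s\big(\mV^{-1}-(\mV+s\mA)^{-1}\big)$ lies in $\cH_+$. Therefore $\sqn{\mV^{-1}z_k}_\mA=\ip{\mC}{\mM}\leq\ip{\mC}{\mV^2}=\tr\mA$.\qed

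\subsection{Proof of Lemma~\ref{lem:coco}}

For every $h\in\cX$,
\begin{align*}
  l(y)-\ip{\nabla l}{h}\leq f(y-h)
  &\overset{\text{(a)}}{\leq}f(y)-\ip{\nabla f(y)}{h}+\tfrac12t^{\nu-1}\sqn{h}_\mL+\tfrac12t^{1+\nu}\tr\mL\\
  &\overset{\text{(b)}}{\leq}f(y)-\ip{\nabla f(y)+n}{h}+\tfrac12\sqn{h}_\mB+\varepsilon(n),
\end{align*}
where (a) uses Assumption~\ref{ass:f} and the bound $\frac{s^{1+\nu}}{1+\nu}\leq\frac{s^2+1}{2}$, a consequence of the AM--GM inequality, with $s=\norm{h}_\mL/(t\sqrt{\tr\mL})$; (b) uses $\ip{n}{h}\leq\frac{1}{2t}\sqn{h}_\mSigma+\frac t2\sqn{n}_{\mSigma^{-1}}$. Take $h=\mB^{-1}(\nabla f(y)-\nabla l+n)$.\qed

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:regret}}

With $r_k=x_k-x^*$, the step \eqref{eq:gd} gives
\begin{equation}\label{eq:onestep}
  2\eta\ip{g_k}{r_k}=\sqn{r_k}_{\mV_k}-\sqn{r_{k+1}}_{\mV_k}+\eta^2\sqn{g_k}_{\mV_k^{-1}}.
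\end{equation}
The first two terms on the right sum to at most $\sqn{r_0}_{\mV_{-1}}+\tsum\sqn{r_k}_{\mV_k-\mV_{k-1}}$. By Lemma~\ref{lem:V}(i), \eqref{eq:rho} and \eqref{eq:R}, this is at most $\cR^2\tr\mV_K=\cR^2(\sqrt\delta\dim\cX+T(g))$.\qed

\subsection{Proof of Theorem~\ref{thm:plain}}

Let $n_k=n(x_k;\xi_k)$. Apply Lemma~\ref{lem:coco} to $l(x)=f(x_k)+\ip{\nabla f(x_k)}{x-x_k}$, with $y=x^*$, the subgradient $0\in\partial f(x^*)$, and $n=-n_k$:
\[
  f(x_k)-f(x^*)\leq\ip{\nabla f(x_k)}{x_k-x^*}-\tfrac12\sqn{g_k}_{\mB^{-1}}+\varepsilon(n_k).
\]
Choose $t=\cR/\sqrt{K+1}$. Then
\begin{align*}
  \tsum\E[f(x_k)-f(x^*)]
  &\overset{\text{(a)}}{\leq}\E\big[\tsum\ip{g_k}{x_k-x^*}-\tfrac12\tsum\sqn{g_k}_{\mB^{-1}}\big]+\tfrac12\cR^2\tr\mB\\
  &\overset{\text{(b)}}{\leq}\E\big[\tfrac32\cR T(g)-\tfrac12\tsum\sqn{g_k}_{\mB^{-1}}\big]+\tfrac12\cR^2\tr\mB+\tfrac12\sqrt\delta\cR\dim\cX\\
  &\overset{\text{(c)}}{\leq}\big(\tfrac98+\tfrac12\big)\cR^2\tr\mB+\tfrac12\sqrt\delta\cR\dim\cX,
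\end{align*}
where (a) uses Assumption~\ref{ass:noise}; (b) uses Lemmas~\ref{lem:regret} and~\ref{lem:V}(i); (c) uses Lemma~\ref{lem:V}(ii). Divide by $K+1$, substitute \eqref{eq:B}, and apply Jensen's inequality.\qed

\section{Proofs for Section~\ref{sec:acc}}

\subsection{Proof of Lemma~\ref{lem:momentum}}

We may assume $f(x^*)=0$, so that $f\geq0$. For $k\leq K$, let $a_k=\alpha_k^{-1}=(k+2)/2$ and $n_k=n(y_k;\xi_k)$. Put $y_{K+1}=\ox_{K+1}$ and $n_{K+1}=0$. Define weights in $[0,1]$ by
\[
  \theta_k=\frac{a_{k+1}^2-a_{k+1}}{a_k^2}=\frac{(k+1)(k+3)}{(k+2)^2}\quad\text{for }k<K,
  \qquad\theta_K=1.
\]
By \eqref{eq:q}, for all $k\leq K$,
\begin{equation}\label{eq:gq}
  g_k=a_k(\nabla f(y_k)+n_k),\qquad q_k=a_k\theta_k(\nabla f(y_{k+1})+n_{k+1}).
\end{equation}
Let $l_k(x)=f(y_k)+\ip{\nabla f(y_k)}{x-y_k}$ be the tangent at $y_k$. Our potential is $\Phi_0=0$ and $\Phi_{k+1}=a_k^2\theta_kl_{k+1}(\ox_{k+1})$. Thus $\Phi_k=(a_k^2-a_k)l_k(\ox_k)$ for $0\le k\leq K$, and $\Phi_{K+1}=a_K^2f(\ox_{K+1})$. Since $l_k$ is affine and $l_k(x^*)\leq0$, the definition of $y_k$ gives
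\begin{equation}\label{eq:yk}
  a_k^2f(y_k)=\Phi_k+a_kl_k(x_k)\leq\Phi_k+a_k\ip{\nabla f(y_k)}{x_k-x^*}.
\end{equation}
Therefore, for $0\le k\leq K$,
\begin{align*}
  \E[\Phi_{k+1}]
  &\overset{\text{(a)}}{=}\E\big[a_k^2\theta_kl_{k+1}(y_k)+\ip{q_k}{x_{k+1}-x_k}\big]\\
  &\overset{\text{(b)}}{\leq}\E\big[a_k^2f(y_k)+\ip{q_k}{x_{k+1}-x_k}-\tfrac12\sqn{g_k-q_k}_{\mB^{-1}}+a_k^2\varepsilon(n_k-\theta_kn_{k+1})\big]\\
  &\overset{\text{(c)}}{\leq}\E\big[\Phi_k+\ip{g_k}{x_k-x^*}+\ip{q_k}{x_{k+1}-x_k}-\tfrac12\sqn{g_k-q_k}_{\mB^{-1}}\big]+2a_k^2t^2\tr\mB,
\end{align*}
where
\begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item uses $\ox_{k+1}=y_k+(x_{k+1}-x_k)/a_k$, \eqref{eq:gq}, and the fact that $n_{k+1}$ has mean zero given $\xi_0,\ldots,\xi_k$, which determine $x_{k+1}-x_k$;
  \item uses \eqref{eq:gq} and Lemma~\ref{lem:coco} with $y=y_k$, $n=n_k-\theta_kn_{k+1}$ and $l=\theta_kl_{k+1}\leq\theta_kf\leq f$;
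  \item uses \eqref{eq:yk}, $\E[\ip{n_k}{x_k-x^*}]=0$ and $\E[\sqn{n_k-\theta_kn_{k+1}}_{\mSigma^{-1}}]\leq4\tr\mSigma$.
\end{enumerate}
Sum over $k$ and use $\tsum a_k^2\leq\frac14(K+2)^3$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

Let $u_k=\mV_k^{-1}g_k$, $e_k=\frac12(g_k-q_k)$ and $\mW_k=\mV_k(e)$. For $i<K$, \eqref{eq:q} implies
\[
  e_ie_i^*\preceq\tfrac12(g_ig_i^*+q_iq_i^*)\preceq\tfrac12(g_ig_i^*+g_{i+1}g_{i+1}^*).
\]
Projecting onto $\cH$ and summing over $i<k$ gives $\mW_{k-1}^2\preceq\mV_k^2$ for $0\leq k\leq K$. Hence $\mW_{k-1}\preceq\mV_k$ by \eqref{eq:sqrt}. Lemma~\ref{lem:V}(iii) with $z=g$ and $\mA=\mW_k-\mW_{k-1}\in\cH_+$ now yields
\begin{equation}\label{eq:compare}
  \sqn{u_k}_{\mW_k}\leq\sqn{u_k}_{\mV_k}+\tr(\mW_k-\mW_{k-1}).
\end{equation}
Consequently,
\begin{align*}
  &\tsum\big(\ip{g_k}{x_k-x^*}+\ip{q_k}{x_{k+1}-x_k}\big)-\tfrac14\sqrt\delta\cR\dim\cX\\
  &\qquad\overset{\text{(a)}}{\leq}\tfrac14\cR T(g)+\cR\tsum\big(4\ip{e_k}{u_k}-\sqn{u_k}_{\mV_k}\big)\\
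  &\qquad\overset{\text{(b)}}{\leq}\cR\tsum\big(4\ip{e_k}{u_k}-\tfrac34\sqn{u_k}_{\mV_k}\big)\\
  &\qquad\overset{\text{(c)}}{\leq}\tfrac34\cR T(e)+\cR\tsum\big(4\ip{e_k}{u_k}-\tfrac34\sqn{u_k}_{\mW_k}\big)\\
  &\qquad\overset{\text{(d)}}{\leq}\tfrac34\cR T(e)+\tfrac{16}{3}\cR\tsum\sqn{e_k}_{\mW_k^{-1}}\\
  &\qquad\overset{\text{(e)}}{\leq}12\cR T(e)
  \overset{\text{(f)}}{\leq}18\cR^2\tr\mB+2\tsum\sqn{e_k}_{\mB^{-1}},
\end{align*}
where (a) uses Lemma~\ref{lem:regret} with $\eta=2\cR$ and the identities $x_{k+1}-x_k=-2\cR u_k$, $q_k=g_k-2e_k$ and $\ip{g_k}{u_k}=\sqn{g_k}_{\mV_k^{-1}}=\sqn{u_k}_{\mV_k}$; (b) uses the lower bound in Lemma~\ref{lem:V}(i) with $z=g$; (c) uses \eqref{eq:compare}; (d) is Young's inequality; (e) uses the upper bound in Lemma~\ref{lem:V}(i) with $z=e$; (f) is Lemma~\ref{lem:V}(ii) with $c=3\cR$ and $\mA=\mB$, multiplied by $4$. Since $2\sqn{e_k}_{\mB^{-1}}=\frac12\sqn{g_k-q_k}_{\mB^{-1}}$, this is the claim.\qed

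\subsection{Proof of Theorem~\ref{thm:acc}}

Choose $t=\cR(K+2)^{-3/2}$. Lemmas~\ref{lem:momentum} and~\ref{lem:key} give
\[
  (K+2)^2\,\E[f(\ox_{K+1})-f(x^*)]\leq74\cR^2\tr\mB+\sqrt\delta\cR\dim\cX,
\]
and by \eqref{eq:B}, $\cR^2\tr\mB=(K+2)^{\frac{3(1-\nu)}{2}}\cR^{1+\nu}\tr\mL+(K+2)^{\frac32}\cR\tr\mSigma$.\qed

\section{Algorithms with Projection}\label{sec:clip}

This section is not needed for the two theorems. Let $\cQ$ be a closed convex set that contains $x_0$ and $x^*$, with $\rho(x-x^*)\leq\cR$ for all $x\in\cQ$. Following \citet[Appendix~B]{kovalev2025sgd}, put $x_{k+1/2}=x_k-\eta\mV_k^{-1}g_k$ and let $x_{k+1}$ be its projection onto $\cQ$ in the norm $\norm{\cdot}_{\mV_k}$. In Algorithm~\ref{alg2}, form $\ox_{k+1}$ from $x_{k+1/2}$ instead of $x_{k+1}$.

Then \eqref{eq:R} holds by construction, and Theorems~\ref{thm:plain} and~\ref{thm:acc} remain valid. The proofs change in two places: the equality in \eqref{eq:onestep} becomes ``$\leq$'' because the projection is non-expansive, and $x_{k+1}-x_k$ becomes $x_{k+1/2}-x_k$ in \eqref{eq:S} and in the proofs of Lemmas~\ref{lem:momentum} and~\ref{lem:key}. Note that $\cR$ bounds the distance to $x^*$, so clipping to a ball $\{x:\rho(x)\leq r\}$ corresponds to $\cR=2r$.

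\end{document}
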